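# A Short Proof of the Efficiency-Backlog Trade-off for Online Task Scheduling in Homogeneous Fog Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ebadi and Shah-Mansouri proposed a fog scheduler that prices power at its own running utility-power efficiency, and derived an $[O(1/V),O(V)]$ trade-off between efficiency and queue backlog. Their proof uses two reformulations of the problem, an optimal stationary policy, and an assumption that the running averages converge. We give a short, self-contained proof that reads both bounds from one sample-path inequality. The setting has i.i.d. states, rates with finite second moments, nonnegative increasing differentiable concave utilities, and exact optimization in each slot. The benchmark is the best stable policy that loses no admitted data. The efficiency bound needs neither convergence nor a Slater condition. The backlog bound uses the Slater condition and keeps its original constants under the original convergence assumption. For binary offloading, as in the original algorithm, it also holds without that assumption, with a larger additive constant.

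## I. Introduction

In a fog network, wireless devices (WDs) offload computation to nearby Fog Nodes. A controller sets admissions, offloading, transmit powers and CPU rates without knowing the statistics of traffic or channels. Ebadi and Shah-Mansouri [1] measure its performance by utility per unit power. Their algorithm is a drift-plus-penalty rule [2] in which the efficiency achieved so far serves as the price of power, in the spirit of Dinkelbach's method [3]. Their main result, [1, Theorem 3], bounds the efficiency loss by $O(1/V)$ and the mean backlog by $O(V)$, where $V$ is a control parameter.

The difficulty is that the price depends on the whole past. In [1] this is handled by a lemma, taken from a technical report, which assumes that the running averages converge. The same issue arises in renewal optimization. Neely [4] analyzed a running-ratio rule conditionally on its convergence. Wei and Neely [5] obtained an unconditional guarantee for a modified rule, using truncation and exponential supermartingales. A Robbins-Monro price update for systems without queues is analyzed in [6], and a layered algorithm for concave utilities in [7]. These three later works study algorithms different from that of [1].

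In this paper, the algorithm is left unchanged and its analysis is shortened. Under the assumptions of Sections II–IV, the contributions are as follows:

- The algorithm is compared directly with any feasible policy by weak duality. No reformulation of the problem and no optimal stationary policy is needed.
- The accumulated utility is corrected by a sublinear term so that it satisfies a one-step inequality on almost every sample path. Dividing by the accumulated power gives the efficiency bound. Summing gives the backlog bound, under the Slater condition.
- Both bounds are obtained with the constants of [1] under its convergence assumption. Without that assumption the efficiency bound is unchanged, and for binary offloading only the additive constant of the backlog bound grows.

Several ingredients are known. The drift estimate and the deterministic queue bounds follow [2]. The dual-function view of drift-plus-penalty appears in [8], and a queue-free form of our comparison is [6, Lemma 3]. Martingale laws of large numbers are used for drift analysis in [9]. The final recursion is of Robbins-Monro type [10], and absorbing noise into the iterate is a familiar device in that theory. Our addition is to combine them in the inequality of Lemma 3.

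Sections II and III give the model and the metrics, and Section IV the algorithm. Section V states the performance bounds, Section VI evaluates the argument and its hypotheses, and Section VII concludes. All proofs are in the Appendix.

## II. System Model

We use the model of [1], with Fog Nodes $j\in M$, WDs $i\in N$, and slots $t=0,1,\ldots$ of length $\tau$. The state $\xi(t)$ consists of the arrivals $A_i(t)\in[0,A_{i,max}]$ and the channel gains $G_{ij}(t)$. As in [1, Section V], the states are i.i.d. over slots.

### A. Execution Model

Node $j$ selects a clock rate $f_j\in[0,f^{max}]$. It can then process $\mu_j=\tau f_j/\ell_j$ bits at power $\kappa f_j^3$, where $\ell_j$ is the number of cycles per bit.

### B. Computation Offloading and Wireless Transmission Model

A transmit power $P_{ij}\in[0,P_{ij}^{max}]$ gives link $(i,j)$ the rate
$$C_{ij}=\omega\tau\log_2\big(1+P_{ij}G_{ij}/(\omega N_0)\big).$$
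The rates at full power have finite second moments, as the drift constant of [1] requires.

The offloading fractions satisfy $\alpha_{ij}\ge0$ and $\sum_j\alpha_{ij}\le1$, and at most $R$ of them are nonzero at each node. Write $b_{ij}=\alpha_{ij}C_{ij}$. The total power, including the constant consumption $C_o>0$ of the controller, is
$$e=C_o+\sum_j\kappa f_j^3+\sum_{i,j}P_{ij}\in[C_o,e_{max}].\tag{1}$$

### C. Queueing Model

WD $i$ admits $a_i(t)\in[0,A_i(t)]$ bits. The backlogs $S_i$ at the WDs and $Q_j$ at the nodes start from fixed finite values. Link $(i,j)$ delivers $d_{ij}=\alpha_{ij}\min\{C_{ij},S_i\}\le b_{ij}$ bits, and
$$S_i(t+1)=\Big[S_i(t)-\sum_jb_{ij}(t)\Big]^++a_i(t),\tag{2}$$
$$Q_j(t+1)=[Q_j(t)-\mu_j(t)]^++\sum_id_{ij}(t).\tag{3}$$
The total backlog is $B(t)=\sum_jQ_j(t)+\sum_iS_i(t)$.

## III. Performance Metrics and Problem Formulation

Let $U(a)=\sum_iU_i(a_i)$, where each $U_i$ is nonnegative, increasing, concave and differentiable on $[0,A_{i,max}]$. In particular, $U_i'(0)$ is finite. Nonnegativity is used tacitly in [1, (37)].

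For a process $z(t)$, write $\hat z(T)=\frac1T\sum_{t<T}z(t)$. The utility-power efficiency and the average mean backlog of a policy are
$$\eta=\liminf_{T\to\infty}\frac{U(\mathbb E\,\hat a(T))}{\mathbb E\,\hat e(T)},\tag{4}$$
$$D=\limsup_{T\to\infty}\mathbb E\Big\{\frac{\sum_j\hat Q_j(T)}{|M|}+\frac{\sum_i\hat S_i(T)}{|N|}\Big\}.\tag{5}$$
These are the metrics of [1] whenever the limits used there exist.

A policy is *feasible* if $D<\infty$ and every bit leaving a WD reaches a Fog Node, that is,
$$S_i(t+1)=S_i(t)-\sum_jd_{ij}(t)+a_i(t).\tag{6}$$
Condition (6) is automatic when $\alpha$ is binary. It is not written out in [1], but Section VI shows that the theorem is false if the benchmark may lose data. Let $\eta^*$ be the supremum of (4) over feasible policies.

## IV. Online and Utility-Power Efficient Task Scheduling Algorithm

The algorithm of [1] uses auxiliary variables $\gamma_i(t)\in[0,A_{i,max}]$, virtual queues with fixed initial values, and a running efficiency:
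$$Z_i(t+1)=[Z_i(t)+\gamma_i(t)-a_i(t)]^+,\tag{7}$$
$$\eta(t)=U(\hat\gamma(t))/\hat e(t)\quad(t\ge1),\qquad\eta(0)=0.\tag{8}$$
Note that $0\le\eta(t)\le\max U/C_o$.

Let $\Theta=(Q,S,Z)$, and let $\mathcal X(\xi)$ be the compact set of actions $x=(f,P,\alpha,a,\gamma)$ allowed in state $\xi$. Each action has a net input vector $y=(y^Q,y^S,y^Z)$, where
$$y_j^Q=\sum_ib_{ij}-\mu_j,\qquad y_i^S=a_i-\sum_jb_{ij},\qquad y_i^Z=\gamma_i-a_i.\tag{9}$$
Fix $V>0$. In slot $t$ the algorithm measurably selects an action in $\mathcal X(\xi(t))$ that maximizes
$$\Phi(x;\theta,\lambda)=U(\gamma)-\lambda e-\theta\cdot y/V\tag{10}$$
at $\theta=\Theta(t)$ and $\lambda=\eta(t)$. This is problem P4 of [1]. As in the performance analysis there, we take it to be solved exactly.

A maximizer with binary $\alpha$ exists. Indeed, once the other variables and the permitted support of $\alpha$ are fixed, (10) is linear on a product of simplices. The algorithm of [1] uses such a maximizer, and we need this only in Corollary 1.

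Let $L(t)=\frac12\|\Theta(t)\|^2$. For $u,v,w\ge0$ we have $([u-v]^++w)^2\le u^2+v^2+w^2+2u(w-v)$. Apply this to (2) and (3), using $d_{ij}\le b_{ij}$, and square (7). The result is
$$L(t+1)-L(t)\le\Theta(t)\cdot y(t)+\rho(t),\tag{11}$$
where
$$\rho=\frac12\sum_j\Big[\mu_j^2+\Big(\sum_ib_{ij}\Big)^2\Big]+\frac12\sum_i\Big[\Big(\sum_jb_{ij}\Big)^2+a_i^2+(\gamma_i-a_i)^2\Big].$$
Let $\mathcal F_t$ be the history before slot $t$. The drift constant $\vartheta$ of [1] is any constant with $\mathbb E\{\rho(t)\mid\mathcal F_t\}\le\vartheta$ for all $t$. One choice, finite and independent of $V$, is $\mathbb E\max_{x\in\mathcal X(\xi)}\rho$.

***Lemma 1:*** Under the algorithm, all queues are bounded by a deterministic constant.

Proof: See Appendix A. □

## V. Long-Term Theoretical Performance Analysis

For the backlog bound we use the Slater condition [1, (24)–(26)]:

**(S)** For some $\varepsilon>0$, a stationary randomized action satisfies $\mathbb E\,y_j^Q\le-\varepsilon$, $\mathbb E\,y_i^S\le-\varepsilon$ and $\mathbb E\,y_i^Z\le0$ for all $i,j$.

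The proof in [1] also makes the convergence assumption [1, (33)–(34)]:

**(C)** Under the algorithm, $\hat\gamma(t)$ and $\hat e(t)$ converge almost surely to constants.

Other policies enter our analysis only through the dual function
$$g(\theta,\lambda)=\mathbb E\max_{x\in\mathcal X(\xi)}\Phi(x;\theta,\lambda).$$

***Lemma 2:*** a) For each feasible policy $\chi$, with efficiency $\eta_\chi$, there is $q\in[C_o,e_{max}]$ such that
$$g(\theta,\lambda)\ge q(\eta_\chi-\lambda)\quad\text{for all }\theta\ge0,\ \lambda\ge0.\tag{12}$$
b) Under (S), for all $\theta\ge0$ and $\lambda\ge0$,
$$g(\theta,\lambda)\ge\frac\varepsilon V\Big(\sum_j\theta_j^Q+\sum_i\theta_i^S\Big)-\lambda e_{max}.\tag{13}$$

Proof: See Appendix B. □

Let $J(t)=\sum_{k<t}e(k)$ be the accumulated power of the algorithm. The next lemma contains all the probability in the proof, apart from taking expectations at the end.

***Lemma 3:*** There is a process $H(t)$ such that, almost surely, $H(t)=\eta(t)J(t)+o(t)$ and, for all $t$,
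$$H(t+1)-H(t)\ge\eta(t)e(t)+g(\Theta(t),\eta(t))-\vartheta/V.\tag{14}$$

Proof: See Appendix C. □

From now on, $\eta$ and $D$ refer to the algorithm, and $\eta^+=\mathbb E\{\limsup_t\eta(t)\}$.

***Theorem 1:*** Under the assumptions of Sections II–IV, the following hold for every $V>0$.

*1) The utility-power efficiency satisfies*
$$\eta\ge\eta^*-\frac{\vartheta}{VC_o}.\tag{15}$$

*2) Under (S), the average mean backlog satisfies*
$$D\le\frac\vartheta\varepsilon+V\frac{\eta^+e_{max}}\varepsilon.\tag{16}$$

*3) Under (C), $\eta^+\le\eta$. Hence, under (S) and (C),*
$$D\le\frac\vartheta\varepsilon+V\frac{\eta\,e_{max}}\varepsilon.\tag{17}$$

Proof: See Appendix D. □

Bounds (15) and (17) are the two assertions of [1, Theorem 3]. The following supplement is not needed to recover that theorem. It shows that (C) can be dropped from (17) as well.

***Corollary 1:*** Suppose that (S) holds and the algorithm selects binary $\alpha$. Then (15) and (17) hold without (C) when $\vartheta$ is replaced by $(1+e_{max}/C_o)\vartheta$.

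Proof: See Appendix E. □

## VI. Evaluation

Since the algorithm is unchanged, we refer to [1] for simulations and evaluate only the argument.

The proof of Theorem 1 is Appendices A–D, together with (11). Lemma 2 replaces three steps of [1]: the removal of the fraction (its Theorem 1), the auxiliary-variable equivalence (its Lemma 1), and the existence of an optimal stationary policy (used in its (41)). Inequality (14) replaces the convergence discussion (its Appendix B) and the imported limit identities (its Lemma 3). In exchange we use the elementary Lemma 1 and the law of large numbers for bounded martingale differences. We do not claim that $\eta(t)$ converges.

Two conventions of Section III cannot simply be omitted. First, if $U$ were negative everywhere, the right side of (17) would be negative for large $V$.

Second, with fractional $\alpha$, equations (2) and (3) allow data to vanish. Take one WD and one node, with $A(t)=1$, $U(a)=a$, $C_o=2$ and CPU power $\mu^3$ for $\mu\in[0,1]$. Let the channel be constant, with $C=2$ at transmit power $0.1$. By Jensen's inequality, every feasible policy has efficiency at most $\max_{a\in[0,1]}a/(2+a^3)=1/3$. This includes the algorithm with binary $\alpha$, for every $V$.

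Now admit everything and use $\alpha=\mu=1/2$ at transmit power $0.1$. Each slot removes one bit from the WD but delivers only half a bit. The queues stay bounded and the efficiency is $1/2.225>1/3$. Thus (15) would fail for large $V$ if policies violating (6) counted toward $\eta^*$.

## VII. Conclusions

For i.i.d. states and exact per-slot optimization, the trade-off of [1] follows from one inequality for a corrected accumulated utility. Any feasible policy supplies a lower bound on the dual function that yields the efficiency guarantee. A Slater policy supplies another that yields the backlog guarantee. Convergence of the running averages is used only to keep the original additive constant in the backlog bound.

## VIII. Appendix

### A. Proof of Lemma 1

Let $\bar A=\max_iA_{i,max}$, and let $K$ be at least every $VU_i'(0)$ and every initial queue length. The variables $\gamma_i$, $a_i$ and $\alpha_{ij}$ enter $V\Phi$ only through the terms
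$$VU_i(\gamma_i)-Z_i\gamma_i,\qquad(Z_i-S_i)a_i,\qquad(S_i-Q_j)b_{ij},$$
and each of these variables may be set to zero. Hence a maximizer has $\gamma_i=0$ if $Z_i>K$, $a_i=0$ if $S_i>Z_i$, and $b_{ij}=0$ if $Q_j>S_i$.

In one slot, $Z_i$ and $S_i$ grow by at most $\bar A$, and $Q_j$ grows by at most $R\max_iS_i$. Induction on $t$ gives, in turn,
$$Z_i\le K+\bar A,\qquad S_i\le K+2\bar A,\qquad Q_j\le(R+1)(K+2\bar A).\qquad□$$

### B. Proof of Lemma 2

Any random action in $\mathcal X(\xi(t))$ satisfies
$$g(\theta,\lambda)\ge\mathbb E\{U(\gamma)-\lambda e-\theta\cdot y/V\}.\tag{18}$$
Part b) is (18) for the action in (S), since $U\ge0$ and $e\le e_{max}$.

For part a), consider the processes generated by $\chi$. Since its mean backlog is finite, there are horizons $T\to\infty$ along which $\mathbb EB(T)/T\to0$. Pass to a subsequence along which $\mathbb E\hat a(T)\to\bar a$ and $\mathbb E\hat e(T)\to q$. By (4), $U(\bar a)\ge\eta_\chi q$.

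Take the action of $\chi$ in slot $t$, set $\gamma=\bar a$, and lower each $\alpha_{ij}$ until $b_{ij}$ equals the delivered amount $d_{ij}(t)$. The new action lies in $\mathcal X(\xi(t))$ and uses the same power. By (3) and (6), its net inputs satisfy
$$y_j^Q\le Q_j(t+1)-Q_j(t),\qquad y_i^S=S_i(t+1)-S_i(t),\qquad y_i^Z=\bar a_i-a_i(t).\tag{19}$$
Average (18) over $t<T$. Along the chosen horizons, (19) shows that every component of $\mathbb E\hat y(T)$ has upper limit at most zero. Therefore $g(\theta,\lambda)\ge U(\bar a)-\lambda q\ge q(\eta_\chi-\lambda)$. □

### C. Proof of Lemma 3

Define
$$X(t)=U(\gamma(t))-\eta(t)e(t)-\frac{L(t+1)-L(t)}V.$$
The algorithm maximizes (10), and $\xi(t)$ is independent of $\mathcal F_t$. Hence (11) gives
$$\mathbb E\{X(t)\mid\mathcal F_t\}\ge g(\Theta(t),\eta(t))-\vartheta/V.\tag{20}$$
By Lemma 1, the martingale $m(t)=\sum_{k<t}\big(X(k)-\mathbb E\{X(k)\mid\mathcal F_k\}\big)$ has increments bounded by some constant $k_0$. Azuma's inequality [11] states that $\Pr\{|m(t)|\ge\delta t\}\le2\exp(-\delta^2t/(2k_0^2))$ for $\delta>0$. By the Borel-Cantelli lemma, $m(t)=o(t)$ almost surely.

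Set
$$H(t)=\eta(t)J(t)-L(t)/V-m(t).$$
Since $L$ is bounded, $H(t)=\eta(t)J(t)+o(t)$. By (8), $\eta(t)J(t)=t\,U(\hat\gamma(t))$, and by concavity this quantity grows by at least $U(\gamma(t))$ in slot $t$. Thus
$$H(t+1)-H(t)\ge\eta(t)e(t)+\mathbb E\{X(t)\mid\mathcal F_t\},$$
and (20) gives (14). □

### D. Proof of Theorem 1

We first relate the running efficiency to (4). For any constant $c$,
$$\liminf_t\eta(t)\ge c\ \text{ almost surely}\quad\Longrightarrow\quad\eta\ge c.\tag{21}$$
Indeed, (7) and Lemma 1 give $\hat\gamma_i(T)\le\hat a_i(T)+O(1/T)$, uniformly over sample paths. Since $U$ is increasing and Lipschitz,
$$U(\hat a(T))\ge\eta(T)\hat e(T)-O(1/T)\ge c\,\hat e(T)-e_{max}[c-\eta(T)]^+-O(1/T).$$
Taking expectations, Jensen's inequality and bounded convergence give (21).

Now fix a sample path on which Lemma 3 holds.

*Part 1).* Take a feasible policy $\chi$ and put $c=\eta_\chi-\vartheta/(VC_o)$. By (12), (14) and $q\ge C_o$,
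$$H(t+1)-H(t)\ge\eta(t)e(t)+q(c-\eta(t)).$$
For $t\ge1$ let $h(t)=H(t)/J(t)$. Since $J(t)\ge C_ot$, we have $h(t)-\eta(t)\to0$. Moreover,
$$\begin{aligned}J(t+1)\,[h(t+1)-h(t)]&=H(t+1)-H(t)-h(t)e(t)\\&\ge q(c-h(t))+(\eta(t)-h(t))(e(t)-q).\end{aligned}$$
The last product tends to zero. Hence, for any $\delta>0$ and all large $t$,
$$c-\delta-h(t+1)\le\Big(1-\frac q{J(t+1)}\Big)\big(c-\delta-h(t)\big).$$
The factors in the first parentheses eventually lie in $[0,1)$. Their product tends to zero because $J(t)\le e_{max}t$. Therefore $\liminf_t\eta(t)=\liminf_th(t)\ge c-\delta$. Letting $\delta\to0$ and applying (21) gives $\eta\ge\eta_\chi-\vartheta/(VC_o)$. Taking the supremum over $\chi$ proves (15).

*Part 2).* Insert (13) into (14) and sum over $t<T$:
$$\frac\varepsilon V\sum_{t<T}B(t)\le\frac{\vartheta T}V+\eta(T)J(T)+\sum_{t<T}\eta(t)\,[e_{max}-e(t)]+o(T).$$
The weights $J(T)$ and $e_{max}-e(t)$ are nonnegative and sum to $Te_{max}$. Consequently,
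$$\varepsilon\limsup_T\hat B(T)\le\vartheta+Ve_{max}\limsup_t\eta(t).$$
Since $B$ is bounded, the reverse Fatou lemma gives $D\le\mathbb E\{\limsup_T\hat B(T)\}$. This proves (16).

*Part 3).* Under (C), $\eta(t)$ converges almost surely to a constant, which must be $\eta^+$. Then (21) gives $\eta^+\le\eta$. □

### E. Proof of Corollary 1

Call a number $r$ *certified* if, for some $q\in[C_o,e_{max}]$, we have $g(\theta,\lambda)\ge q(r-\lambda)$ for all $\theta\ge0$ and $\lambda\ge0$. The proof of part 1) used no other property of $\eta_\chi$. Hence every certified $r$ satisfies $r\le\eta+\vartheta/(VC_o)$. We show that $\limsup_t\eta(t)$ is certified on almost every path.

By the strong law of large numbers, almost surely the time average of $\max_{x\in\mathcal X(\xi(t))}\Phi(x;\theta,\lambda)$ tends to $g(\theta,\lambda)$ for all rational $(\theta,\lambda)$. Fix such a path and let $r=\limsup_t\eta(t)$. Choose horizons along which $\eta(T)\to r$, $\hat\gamma(T)\to\bar\gamma$ and $\hat e(T)\to q$. Then $U(\bar\gamma)=rq$.

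Modify the algorithm's own actions as in Appendix B, with $\bar\gamma$ in place of $\bar a$. Since $\alpha$ is binary, (6) holds, and therefore so does (19). By Lemma 1 and (7), every component of the resulting $\hat y(T)$ has upper limit at most zero along these horizons. Thus $g(\theta,\lambda)\ge U(\bar\gamma)-\lambda q=q(r-\lambda)$ for rational $\theta\ge0$ and $\lambda\ge0$. The function $g$ is Lipschitz because $e$ and $y$ have integrable bounds, so the inequality extends to all $\theta\ge0$ and $\lambda\ge0$.

It follows that $\eta^+\le\eta+\vartheta/(VC_o)$. Substituting in (16) gives (17) with the stated constant, and enlarging $\vartheta$ preserves (15). □
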